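# Sharp Displacement-Moment Rates in Brownian Interpolant Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the early-stopped KL rate of Brownian interpolant Euler sampling over arbitrary Borel couplings with a displacement moment of order $p\in[2,4]$. With $N$ steps, the discretization term is $\widetilde O(N^{-(p-2)})$. This doubles the exponent proved by Han (2026) for the same sampler, grid and moment hypothesis. The new exponent is optimal, even for the exact drift in dimension two. In particular, no terminal KL rate is uniform over a second-moment ball. Total variation does converge uniformly there, at rate $\widetilde O(N^{-1/2})$. When the fourth moment is $O(d^2)$, the step count sufficient for KL error $\eta$ falls from $O(d^2/\eta)$ to $\widetilde O(d^{5/4}/\sqrt\eta)$ for every noise level, and to $\widetilde O(d/\sqrt\eta)$ for most noise levels.

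## 1. Introduction

A Brownian interpolant joins a coupled source and target by a Brownian bridge. Its drift is a regression on the current state, and Euler–Maruyama (EM) turns a fitted drift into a sampler. Han (2026, Theorem 3.1) showed that moments $M_p$ of the displacement alone control this sampler. For $2<p\le4$, his discretization term has order $M_pN^{-(p-2)/2}+d^2/N$. He left open uniform terminal rates under a second moment and linear dimension dependence for general couplings.

We ask for the best rate that a displacement moment can guarantee. The answer is $N^{-(p-2)}$, up to logarithms. A third moment thus gives the first-order rate that previously required a fourth, and a fourth moment gives second order. Han proved that his exponent is sharp for his comparison path, so the improvement needs a different path. Ours moves mass along a deterministic flow and then adds exactly the Euler noise.

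The lower bound uses straight trajectories that meet in pairs at every grid time. At a meeting point the drift averages two velocities and sends the sampler between the two continuations. At $p=2$ this answers the uniform-rate question negatively in KL. We also answer it positively in total variation.

The dimension dependence comes from an identity that expresses the main error term as a derivative in the noise level. Averaging over a factor-two range of noise levels gives a nearly linear step count for every coupling. For a prescribed noise level we obtain $d^{5/4}$.

### 1.1 Related work

First-order KL bounds for general couplings are due to Liu et al. (2025), Gentiloni Silveri et al. (2026) and Han (2026). Guan et al. (2026) treat an interpolant with constant smoothing. Their step count is nearly linear in $d$ at fixed $M_5$, and quadratic when the displacement has size $\sqrt d$. The second-order marginal bounds of Mou et al. (2022) and Wu and Zhang (2026) depend on smoothness of the coefficients.

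For single-signal Gaussian diffusions, Jain and Zhang (2025) and Jiao et al. (2025) prove $\widetilde O(d^2/N^2)$ in KL without smoothness. Jain and Yin (2026) reach higher order with a different sampler. We borrow the flow-then-noise comparison from these works. Jain and Zhang control the flow by differentiating moments of the score along the heat semigroup, which is the closest antecedent of Lemma B.1. The marginals of a general coupling do not follow a heat semigroup, so that derivative cannot be integrated along the sampling time.

The acceleration formula below is the momentum balance discussed by Tsimpos and Marzouk (2025). Covariance formulas for the velocity Jacobian appear in Benton et al. (2023). Averaging a noise parameter to control posterior fluctuations is familiar in Bayesian inference (Barbier, 2021). Our first-step estimate is Han's, with a short proof included. Zhou (2026) shows that small drift errors can destabilize Wasserstein convergence; Theorem 4.1(a) also exploits the freedom left by a small drift error.

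**Table 1.** KL discretization terms at fixed stopping time and noise scale, with logarithms omitted.

| Result | Conditions | Discretization term |
|---|---|---|
| Liu et al. (2025) | $M_8$; interior start | $O(N^{-1})$ |
| Gentiloni Silveri et al. (2026) | Eighth endpoint moments; score condition | $O(N^{-1})$, with a $d^3$ term |
| Guan et al. (2026) | $M_5$; constant smoothing | $dM_5^{2/5}/N+d^2M_5^{3/5}/N^2$ |
| Han (2026) | $M_p$ | $M_pN^{-(p-2)/2}+d^2/N$ |
| Theorem 3.1(a) | $M_p$ | $M_p(d^{1/4}/N)^{p-2}+d^{5/2}/N^2$ |
| Theorem 3.1(b) | $M_p$; averaged noise level | $M_pN^{-(p-2)}+d^2/N^2$ |
| Theorem 4.1 | Worst case given $M_p$ | At least $M_pN^{-(p-2)}$ |

## 2. Setting and Euler sampling

We work in the setting of Han (2026). Let $(X_0,X_1)\sim\pi$ be any Borel coupling on $\mathbb R^d\times\mathbb R^d$. Put $U=X_1-X_0$ and $M_p=\mathbb E|U|^p$, and assume $M_2<\infty$. No endpoint moment is assumed. For $\varepsilon>0$, $0\le t<1$ and an independent $Z\sim N(0,I_d)$, define
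$$
\sigma_t^2=2\varepsilon t(1-t),\qquad c_t=\frac{\sigma_t}{1-t},\qquad X_t=X_0+tU+\sigma_tZ,\qquad D_t=U-c_tZ=\frac{X_1-X_t}{1-t}.
$$
Write $\rho_t=\operatorname{Law}(X_t)$ and $b_t(x)=\mathbb E[D_t\mid X_t=x]$.

Fix $T=1-\delta\in(0,1)$, put $L=\max\{1,\log(1/\delta)\}$, and let $N\ge4L$. The geometric grid is
$$
a=1-\delta^{1/N}\le L/N\le\tfrac14,\qquad t_k=1-(1-a)^k,\qquad h_k=a(1-t_k).
$$
Given finite Borel drifts $\widehat b_k$ and independent standard Gaussians $G_k$, the sampler is
$$
Y_0\sim\rho_0,\qquad Y_{k+1}=Y_k+h_k\widehat b_k(Y_k)+\sqrt{2\varepsilon h_k}\,G_k,\qquad Q_N=\operatorname{Law}(Y_N).
$$
Its drift error, assumed finite, is
$$
\mathcal E=\sum_{k=0}^{N-1}h_k\int|\widehat b_k-b_{t_k}|^2\,d\rho_{t_k}.
$$

The *discretization term* $\Delta_N(\pi,\varepsilon)$ is the least $\Delta\ge0$ such that every choice of drifts satisfies
$$
D_{\rm KL}(\rho_T\|Q_N)\le\Big(\sqrt{\mathcal E/(4\varepsilon)}+\sqrt\Delta\Big)^2. \tag{1}
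$$
The right side is at most $(1+\theta)\mathcal E/(4\varepsilon)+(1+1/\theta)\Delta$ for every $\theta>0$. Integrals of $\Delta_N$ over $\varepsilon$ are upper integrals; the proof supplies a measurable majorant.

## 3. Finite-step guarantees

Put $\ell=\log N$ and $A_p=\min\{(4-p)^{-1},\ell\}$, with $A_4=\ell$. For $\kappa\ge1$ let
$$
\mathsf B_p(\kappa,\varepsilon)=A_p\,\frac{M_p}{\varepsilon^{p/2}}\Big(\frac{\sqrt\kappa\,L}{N}\Big)^{p-2}+\frac{\kappa d^2L^3+dL^2\ell}{N^2}.
$$

**Theorem 3.1 (Displacement-moment rates).** *There is a universal constant $C$ such that the following hold for every $2\le p\le4$ and every Borel coupling with $M_p<\infty$.*

*(a) For every $\varepsilon>0$, with $\kappa_N=\sqrt{d\ell}+\ell$,*
$$
\Delta_N(\pi,\varepsilon)\le C\,\mathsf B_p(\kappa_N,\varepsilon).
$$

*(b) For every $\varepsilon_0>0$,*
$$
\int_{\varepsilon_0}^{2\varepsilon_0}\Delta_N(\pi,\varepsilon)\,\frac{d\varepsilon}{\varepsilon}\le C\,\mathsf B_p(1,\varepsilon_0).
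$$

Suppose $M_4=O(\varepsilon^2d^2)$. Part (a) gives $\Delta_N\le\eta$ with $N=\widetilde O(d^{5/4}/\sqrt\eta)$. By part (b) and Markov's inequality, $N=\widetilde O(d/\sqrt\eta)$ suffices with probability $0.99$ if $\varepsilon$ is drawn log-uniformly from $[\varepsilon_0,2\varepsilon_0]$ before training. This draw uses no knowledge of $\pi$.

At $p=2$ these bounds do not decay, and Section 4 shows that they cannot. A weaker distance behaves differently.

**Theorem 3.2 (Uniform rate under a second moment).** *There is a universal constant $C$ such that, for every $\varepsilon>0$ and every Borel coupling with $M_2<\infty$,*
$$
\operatorname{TV}(\rho_T,Q_N)\le2\sqrt{\frac{\mathcal E}{\varepsilon}}+C\sqrt{\frac{(d+\ell)L}{N}}\Big(\frac{M_2}{\varepsilon}+dL\Big).
$$

Since $\mathbb E|X_T-X_1|^2\le\delta^2M_2+2\varepsilon d\delta$, the choice $\delta=1/N$ gives a bounded-Lipschitz error $O(\sqrt{\mathcal E/\varepsilon})+\widetilde O(N^{-1/2})$ to the law of $X_1$. This holds uniformly over a second-moment ball. Han's corresponding statement is convergence for each fixed law.

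### 3.1 Conditional acceleration and the proof

The proof of Theorem 3.1 has three steps.

First, the straight lines $X_t+sD_t$, $0\le s\le h$, have the same marginals as the flow of their conditional mean velocity $w_s$, and $w_0=b_t$. Following this flow and adding Euler noise gives $\rho_{t+h}$, after a small variance correction. The entropy cost of a step is then of order $h^3\mathbb E|\mathfrak a|^2/\varepsilon$, where $\mathfrak a$ is the acceleration of the flow.

Second, the difficult part of $\mathfrak a$ is $\Sigma w$, where $\Sigma$ is the conditional cross-covariance of $D_t$ and $Z$. We show that
$$
\mathbb E|\Sigma w|^2\le c_t^2(d+2)\,\mathbb E|w|^2-\tfrac12\,\varepsilon\,\partial_\varepsilon\mathbb E|w|^4 .
$$
Integration in $\varepsilon$ removes the derivative. At a single noise level, the derivative costs the fluctuation of $|Z|^2$, which is the factor $\kappa_N$.

Third, we apply the flow only to displacements below a threshold, and move the others along their own lines. The threshold has order $N/\sqrt\kappa$ at interior times. The corresponding threshold in Han's entropy modulus has order $\sqrt N$, which explains the doubled exponent.

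## 4. Lower bounds from colliding trajectories

By scaling it is enough to consider $\varepsilon\in[1,2]$.

**Theorem 4.1 (Terminal lower bounds).** *Fix $T\in(0,1)$ and $\lambda>0$. There are $c_*>0$ and $N_0$, depending only on $T$ and $\lambda$, such that the following hold for $N\ge N_0$, $2\le p\le4$ and $N^{-1}\le M\le N^p$.*

*(a) For every $d\ge1$ there is a coupling with $M_p\le M$ such that, for each $\varepsilon\in[1,2]$, some drifts satisfy*
$$
D_{\rm KL}(\rho_T\|Q_N)\ge\lambda\mathcal E+c_*MN^{-(p-2)}.
$$

*(b) For every $d\ge2$ there is a coupling with $M_p\le M$ such that, for each $\varepsilon\in[1,2]$, the exact-drift sampler satisfies*
$$
D_{\rm KL}(\rho_T\|Q_N)\ge c_*M\big(N\sqrt{\log N}\big)^{-(p-2)}.
$$

*Both couplings have compact support and depend on $N$.*

Taking $\lambda=1$ in (a) and comparing with (1) gives $\Delta_N\ge\frac12c_*MN^{-(p-2)}$. Together with Theorem 3.1, this proves the following.

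**Corollary 4.2 (Optimal exponent).** *Fix $d$ and $T$. For $2\le p<4$, as $N\to\infty$,*
$$
\sup_{\pi:\,M_p\le1}\int_1^2\Delta_N(\pi,\varepsilon)\,\frac{d\varepsilon}\varepsilon\asymp N^{-(p-2)}.
$$
*For $d\ge2$, $2\le p\le4$ and any fixed $\varepsilon$, the worst exact-drift terminal KL over $M_p\le1$ is $N^{-(p-2)}$ up to powers of $\log N$. At $p=2$ it is bounded away from zero.*

**Dimension.** With $p=4$ and $M=d^2$, the worst-case discretization term is at least a constant times $d^2/N^2$ once $N\ge\max\{N_0,\sqrt d\}$. This matches Theorem 3.1(b) in both $d$ and $N$, up to logarithms.

**Higher moments.** They cannot improve on second order. For $X_0=X_1=0$, the exact-drift output is Gaussian with coordinate variance $\sigma_T^2/(1-a)$. Its terminal KL is $\frac d2[-a-\log(1-a)]\ge da^2/4$.

**Why the sampler fails.** The colliding trajectories have speed of order $R\approx N$ and total mass of order $MR^{-p}$. Staying near them requires a macroscopic amount of Euler noise, an event of probability $e^{-\Omega(R^2)}$. A sampler that leaves them is carried away. In (a) this is done by a small drift error. In (b) it is done by very light, fast components of the coupling itself. The resulting KL is at least of order $MR^{2-p}$.

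## 5. Discussion

The exponent of $N$ is now settled for every displacement moment of order at least two. Three gaps remain. Linear dimension dependence is proved for most noise levels, and we do not know whether the extra $d^{1/4}$ is needed at the others. The exact-drift lower bound needs $d\ge2$. The logarithmic factors at a fixed noise level are not matched.

Han's theorem keeps two advantages: its constants are explicit, and its drift-error coefficient is exactly $1/(4\varepsilon)$, whereas (1) has a cross term.

## A. Notation and proof guide

Appendix B bounds the acceleration, Appendix C builds the comparison kernels, and Appendix D proves Theorems 3.1 and 3.2. In those appendices $C$ is universal and $\|\cdot\|_q$ is the $L^q$ norm. Appendix E proves Theorem 4.1 and uses its own local symbols.

**Scaling.** Dividing all positions by $\sqrt{\varepsilon_0}$ replaces $(\varepsilon,M_p,\mathcal E)$ by $(\varepsilon/\varepsilon_0,\,M_p/\varepsilon_0^{p/2},\,\mathcal E/\varepsilon_0)$ and preserves KL and total variation. We therefore assume $\varepsilon\in[1,2]$ from now on. In particular, $\sigma_t\le1$.

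**Grid sums.** For $1\le k\le N-1$ put $u_k=(1-t_k)/t_k=[(1-a)^{-k}-1]^{-1}$. Then
$$
c_{t_k}^2=\frac{2\varepsilon}{u_k},\qquad \frac{h_k^2}{\sigma_{t_k}^2}=\frac{a^2u_k}{2\varepsilon},\qquad \frac{h_k}{u_k}=at_k,\qquad a\le t_k\le ka,\qquad u_k\le\frac1{ka}. \tag{2}
$$
Summing over these $k$,
$$
\sum h_ku_k^{p/2-1}\le CA_p,\qquad \sum\frac{h_k}{\sqrt{t_k}}\le2,\qquad \sum\frac a{t_k}\le L+1+\ell,\qquad \sum\frac a{\sqrt{t_k}}\le2+L. \tag{3}
$$
Indeed, $h_k\le h_{k-1}$ gives $\sum h_kt_k^{-\gamma}\le\int_0^1t^{-\gamma}dt$ for $0\le\gamma<1$. Also $\sum h_ku_k^\gamma\le\sum h_k(1+u_k)\le2+\ell$ for $0\le\gamma\le1$. These prove the first two bounds. The others use $1/t_k=1+u_k$, $a=h_k+at_k$ and $Na\le L$.

**Two cited facts.**

1. Let a narrowly continuous curve of probability measures $(\mu_s)_{0\le s\le h}$ solve the continuity equation with a smooth field $w_s(x)$, and suppose $\int_0^h\!\int|w_s|\,d\mu_s\,ds<\infty$. Then the flow $\Phi_s(x)$ of $w$ exists on $[0,h]$ for $\mu_0$-almost every $x$, and $\mu_s=(\Phi_s)_\#\mu_0$ (Ambrosio et al., 2008, Proposition 8.1.8).
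2. For $\xi=|Z|^2-d$ and $x>0$, $\mathbb P(\xi>2\sqrt{dx}+2x)\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Consequently $\mathbb P(|Z|>\sqrt d+y)\le e^{-y^2/2}$ for $y>0$.

We also use the standard bounds $\|\xi\|_8+\|Z\|_8\le C\sqrt d$.

## B. Acceleration of the conditional mean flow

Fix $1\le k\le N-1$, and write $t,h,u,\sigma,c$ for $t_k,h_k,u_k,\sigma_{t_k},c_{t_k}$. In this appendix assume $|U|\le\Lambda$ almost surely. For $0\le s\le h$ set $D=U-cZ$ and
$$
X^s=X_t+sD=X_0+(t+s)U+\varsigma Z,\qquad \varsigma=\sigma-cs\ge\tfrac34\sigma .
$$
Define
$$
w_s(x)=\mathbb E[D\mid X^s=x],\qquad \mathfrak a_s=\partial_sw_s+(w_s\cdot\nabla)w_s .
$$
Inside expectations, these fields are evaluated at $X^s$.

**Lemma B.1 (Acceleration bounds).** *The field $w$ is smooth in $(s,x)$. With $\mathsf m=M_4+d^2/u^2$, every $s\in[0,h]$ satisfies*
$$
\int_1^2\varsigma^2\,\mathbb E|\mathfrak a_s|^2\,\frac{d\varepsilon}\varepsilon\le C\mathsf m, \tag{4}
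$$
$$
\varsigma^2\,\mathbb E|\mathfrak a_s|^2\le C\kappa_N(\mathsf m+\Lambda^4N^{-4}), \tag{5}
$$
$$
\varsigma\,\mathbb E|\mathfrak a_s|\le C\sqrt{d+\ell}\,(M_2+d/u)+C\Lambda^2N^{-2}. \tag{6}
$$

*Proof.* **Posterior derivatives.** Put $z=(x-X_0-(t+s)U)/\varsigma$. Given $X^s=x$, the endpoints have law proportional to $e^{-|z|^2/2}\,d\pi$, and $Z=z$. For a polynomial $f$, every $(s,x)$-derivative of $f(U,z)e^{-|z|^2/2}$ is bounded uniformly in the endpoints. Posterior means of polynomials are therefore smooth, and any directional derivative $\partial$ satisfies
$$
\partial\,\mathbb E[f\mid x]=\mathbb E[\partial f\mid x]-\operatorname{Cov}\big(f,\langle z,\partial z\rangle\mid x\big).
$$
Let $V=D-w$ and $\Sigma=\mathbb E[VZ^\top\mid X^s]$. We have $\nabla_xz=I/\varsigma$ and $(\partial_s+w\cdot\nabla)z=-V/\varsigma$. Since $V$ is conditionally centered,
$$
\varsigma\nabla w=-(cI+\Sigma),\qquad \varsigma\,\mathfrak a=\mathbb E[V\langle Z,V\rangle\mid X^s]. \tag{7}
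$$

Put $S=\langle Z,D\rangle+cd=\langle Z,U\rangle-c\xi$. Then $\varsigma\mathfrak a=\mathbb E[VS\mid X^s]-\Sigma w$. Independence of $U$ and $Z$ gives $\|D\|_4^4+\|S\|_4^4\le C\mathsf m$. By conditional Cauchy–Schwarz and Jensen,
$$
\mathbb E\big|\mathbb E[VS\mid X^s]\big|^2\le\|D\|_4^2\|S\|_4^2\le C\mathsf m. \tag{8}
$$

**An identity for the remaining term.** Let $\Psi(w)=|w|^4/4$, whose Hessian is $\mathsf H=|w|^2I+2ww^\top$. Set
$$
F=\Psi(w)+\langle\nabla\Psi(w),V\rangle=|w|^2\langle w,D\rangle-\tfrac34|w|^4.
$$
Hold the endpoints fixed and regard these quantities as functions of $Z$. Then $w$ has Jacobian $J=-(cI+\Sigma)$ and $D$ has Jacobian $-cI$, so
$$
\langle Z,\nabla_ZF\rangle=V^\top\mathsf HJZ-c\langle\nabla\Psi(w),Z\rangle .
$$
All these quantities have moments of every order. Gaussian integration by parts thus applies for almost every endpoint pair, and gives
$$
\mathbb E[\xi F]=\mathbb E\langle Z,\nabla_ZF\rangle,\qquad \mathbb E\langle\nabla\Psi(w),Z\rangle=\mathbb E\operatorname{tr}(\mathsf HJ).
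$$
Conditioning on $X^s$ gives $\mathbb E[V^\top\mathsf HJZ]=\mathbb E\operatorname{tr}(\mathsf HJ\Sigma^\top)$. Hence
$$
\mathbb E[\xi F]=-\mathbb E\operatorname{tr}\big[\mathsf H(\Sigma+cI)(\Sigma^\top-cI)\big]=c^2(d+2)\,\mathbb E|w|^2-\mathbb E\operatorname{tr}(\mathsf H\Sigma\Sigma^\top).
$$
The cross terms cancel because $\mathsf H$ is symmetric. Now $|\Sigma w|^2\le|w|^2\|\Sigma\|_F^2\le\operatorname{tr}(\mathsf H\Sigma\Sigma^\top)$, and $c^2(d+2)\mathbb E|w|^2\le C\mathsf m$. With (8), this yields
$$
\varsigma^2\,\mathbb E|\mathfrak a|^2\le C\mathsf m-2\,\mathbb E[\xi F]. \tag{9}
$$

**Proof of (4).** Let $\phi$ be the density of $X^s$. For fixed endpoints and fixed $x$, the value $D=U-cz$ does not depend on $\varepsilon$, because $c/\varsigma=1/(1-t-s)$. Also $\varepsilon\partial_\varepsilon\log(\varsigma^{-d}e^{-|z|^2/2})=\xi/2$. Thus
$$
\varepsilon\partial_\varepsilon\phi=\tfrac12\phi\,\mathbb E[\xi\mid x],\qquad \varepsilon\partial_\varepsilon(\phi w)=\tfrac12\phi\,\mathbb E[\xi D\mid x].
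$$
Writing $\phi|w|^4=|\phi w|^4/\phi^3$ gives $\varepsilon\partial_\varepsilon(\phi|w|^4)=2\phi\,\mathbb E[\xi F\mid x]$. Since $\mathbb E|\xi F|$ is bounded for $\varepsilon\in[1,2]$, Fubini's theorem gives
$$
-2\int_1^2\mathbb E[\xi F]\,\frac{d\varepsilon}\varepsilon=\mathbb E|w|^4\Big|_{\varepsilon=1}-\mathbb E|w|^4\Big|_{\varepsilon=2}\le C\mathsf m .
$$
Insert this in (9).

**Proof of (5).** By Hölder and Jensen,
$$
-\mathbb E[\xi F]\le\|D\|_4^3\|\xi D\|_4+\tfrac34\,\mathbb E[\xi|w|^4].
$$
Independence gives $\|\xi D\|_4\le\|\xi\|_4\|U\|_4+c\|\xi\|_8\|Z\|_8\le C\sqrt d\,\mathsf m^{1/4}$. The second cited fact, with $x=16\ell$, gives $\mathbb P(\xi>32\kappa_N)\le N^{-16}$. Therefore
$$
\mathbb E[\xi|w|^4]\le32\kappa_N\|D\|_4^4+N^{-4}\|\xi\|_4\|D\|_8^4\le C\kappa_N(\mathsf m+\Lambda^4N^{-4}).
$$
Insert these bounds in (9).

**Proof of (6).** Let $\varrho=\sqrt d+\sqrt{8\ell}$. Integrating the tail bound gives $\mathbb E(|Z|-\varrho)_+^2\le2N^{-4}$. By (7),
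$$
\varsigma\,\mathbb E|\mathfrak a|\le\mathbb E[|V|^2|Z|]\le\varrho\,\mathbb E|D|^2+\sqrt2N^{-2}\|V\|_4^2.
$$
Finally, $\mathbb E|D|^2\le C(M_2+d/u)$ and $\|V\|_4^2\le C(\Lambda^2+d/u)$. ∎

## C. Comparison kernels with exact marginals

We return to a general coupling with $M_2<\infty$.

### C.1 Interior steps

Keep the abbreviations of Appendix B and fix $\Lambda>0$. Let $O=\{|U|>\Lambda\}$ and $\beta=\mathbb P(O)$. Here $w$, $\mathfrak a$ and $\mathbb E_\Lambda$ refer to the coupling conditioned on $O^c$. If $\beta=1$, terms involving them are omitted.

**Lemma C.1 (One-step coupling).** *There is a pair $(X,X')$ with $X\sim\rho_t$ and $\operatorname{Law}(X')*N(0,2\varepsilon hI)=\rho_{t+h}$ such that*
$$
X'-X-hb_t(X)=e^{(1)}+e^{(2)}+e^{(3)},
$$
*where, for $q=1,2$,*
$$
\begin{aligned}
\mathbb E|e^{(1)}|^q&\le(1-\beta)\,h^{2q-1}\int_0^h\mathbb E_\Lambda|\mathfrak a_s|^q\,ds,\\
\mathbb E|e^{(2)}|^q&\le Ch^q\Big\{\mathbb E[|U|^q\mathbf 1_O]+\Big(\frac d{u\Lambda}\Big)^q\Big\},\\
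\mathbb E|e^{(3)}|^2&\le Cda^4u .
\end{aligned}
$$

*Proof.* **The flow.** Take $X=X_t$. Under the conditioned coupling, the laws of $X^s$ solve the continuity equation with field $w$, as one sees by differentiating $\mathbb E_\Lambda f(X+sD)$ for test functions $f$. The first cited fact provides a flow $\Phi_s$ with these marginals.

Put $\widetilde X=\Phi_h(X)$ on $O^c$ and $\widetilde X=X+hD$ on $O$. Then $\widetilde X$ has the law of
$$
X+hD=X_0+(t+h)U+(1-a)\sigma Z.
$$
Let $D^\sharp=w_0(X)\mathbf 1_{O^c}+D\mathbf 1_O$. Taylor's formula gives
$$
e^{(1)}:=\widetilde X-X-hD^\sharp=\mathbf 1_{O^c}\int_0^h(h-s)\,\mathfrak a_s(\Phi_s(X))\,ds .
$$
Jensen's inequality proves the first bound.

**Large displacements.** Put $e^{(2)}=h(D^\sharp-b_t(X))$ and $\omega=\mathbb P(O\mid X)$. Let
$$
\bar D=(1-\omega)w_0(X)=\mathbb E[D\mathbf 1_{O^c}\mid X].
$$
Since $\mathbb E[D^\sharp\mid X]=b_t(X)$, we have $\|D^\sharp-b_t(X)\|_q\le2\|D^\sharp-\bar D\|_q$. On $O^c$, $D^\sharp-\bar D=\omega w_0$. By Jensen, both $(1-\omega)|w_0|^q$ and $|\bar D|^q$ are at most $\mathbb E[|D|^q\mathbf 1_{O^c}\mid X]$. Hence
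$$
\mathbb E|D^\sharp-\bar D|^q\le3\,\mathbb E\big[|D|^q(\mathbf 1_O+\omega\mathbf 1_{O^c})\big].
$$
Substitute $D=U-cZ$. For the displacement part,
$$
\mathbb E[|U|^q\omega\mathbf 1_{O^c}]\le\Lambda^q\beta\le\mathbb E[|U|^q\mathbf 1_O].
$$
For the Gaussian part, $\mathbb E\omega^2\le\beta$ and Cauchy–Schwarz give
$$
c^q\,\mathbb E[|Z|^q(\mathbf 1_O+\omega)]\le C(c^2d)^{q/2}\sqrt\beta\le C\{\Lambda^q\beta+(c^2d/\Lambda)^q\}.
$$
Since $c^2\le4/u$, the second bound follows.

**Variance correction.** Put
$$
\tau^2=(1-a)^2\sigma^2-2\varepsilon ha=2\varepsilon(1-t)[(1-a)^2t-a^2].
$$
This is positive because $t\ge a$ and $a\le1/4$. Direct calculation gives $\tau^2+2\varepsilon h=\sigma_{t+h}^2$.

Couple $X_0+(t+h)U+(1-a)\sigma Z$ with $X_0+(t+h)U+\tau Z$ through the same variables. Glue this coupling to $(X,\widetilde X)$ along the law of $\widetilde X$, and call the new variable $X'$. It has the required law. By (2), $e^{(3)}=X'-\widetilde X$ satisfies
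$$
\mathbb E|e^{(3)}|^2=d\,[(1-a)\sigma-\tau]^2\le d\Big(\frac{2\varepsilon ha}{(1-a)\sigma}\Big)^2\le Cda^4u.\qquad∎
$$

For $k\ge1$ write $e_k=X'-X-h_kb_{t_k}(X)$, and define
$$
K_k(x,\cdot)=\operatorname{Law}(X'\mid X=x)*N(0,2\varepsilon h_kI).
$$
This Borel kernel maps $\rho_{t_k}$ to $\rho_{t_{k+1}}$.

### C.2 The first step

Here $t_1=h_0=a$. Let $K_0(x,\cdot)=\operatorname{Law}(X_a\mid X_0=x)$, which maps $\rho_0$ to $\rho_a$. The next lemma is Han's one-step estimate at time zero, without its explicit constant.

**Lemma C.2 (First step).** *For $2\le p\le4$,*
$$
\int D_{\rm KL}\big(K_0(x)\,\|\,N(x+a\widehat b_0(x),2\varepsilon aI)\big)\,\rho_0(dx)\le\frac a{4\varepsilon}\int|\widehat b_0-b_0|^2d\rho_0+C(a^{p/2}M_p+da^2).
$$

*Proof.* Condition on $X_0=x$ and put $W=aU/\sigma_a$, so that $|W|^2\le a|U|^2$. Change the Gaussian reference to $N(x+ab_0(x),\sigma_a^2I)$, where $\sigma_a^2=2\varepsilon a(1-a)$. The integrand becomes
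$$
D_{\rm KL}\big(W+Z\,\|\,N(\mathbb EW,I)\big)+\frac d2[-a-\log(1-a)]-\frac a2\mathbb E|W-\mathbb EW|^2+\frac a{4\varepsilon}|\widehat b_0-b_0|^2.
$$
The second term is at most $da^2$, and the third is nonpositive.

Let $W_1$ have the law of $W$ given $|W|\le1$, and let $m_1$ be its mean; take $m_1=0$ if that event is null. Replacing $\mathbb EW$ by $m_1$ can only increase the first term. For an independent copy $W_1'$, the chi-square divergence of $W_1+Z$ from $N(m_1,I)$ is
$$
\mathbb E\,e^{\langle W_1-m_1,\,W_1'-m_1\rangle}-1\le\tfrac12e^4\,\mathbb E|W_1|^4,
$$
because the exponent is centered and bounded by $4$. This also bounds the KL divergence. A value $|W|>1$ contributes $|W-m_1|^2/2\le2|W|^2$. By convexity, the first term is at most $C\,\mathbb E\min\{|W|^2,|W|^4\}\le C\,\mathbb E|W|^p$. Average over $x$. ∎

## D. Proofs of the sampling theorems

### D.1 Proof of Theorem 3.1

Take $\kappa=\kappa_N$ for (a) and $\kappa=1$ for (b). At step $k\ge1$ use the threshold
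$$
\Lambda_k^{-2}=\kappa a^2u_k, \tag{10}
$$
which does not depend on $\varepsilon$. Let $P$ be the path law with initial law $\rho_0$ and kernels $K_k$. Its marginals are $\rho_{t_k}$.

For $k\ge1$, convexity bounds the averaged KL from $K_k$ to the Euler kernel by
$$
\frac1{4\varepsilon h_k}\,\mathbb E\big|e_k+h_k(b_{t_k}-\widehat b_k)(X)\big|^2 .
$$
Apply the chain rule, data processing, Minkowski's inequality and Lemma C.2. They show that (1) holds with
$$
\Delta=C(a^{p/2}M_p+da^2)+\sum_{k=1}^{N-1}\frac{\mathbb E|e_k|^2}{4\varepsilon h_k}. \tag{11}
$$

For (a), combine Lemma C.1 with (5), using $h_k^2/\varsigma^2\le Ca^2u_k$. The factor $1-\beta$ turns the conditioned fourth moment into $\mathbb E[|U|^4\mathbf 1_{O^c}]$. With (2) and (10), this gives
$$
\frac{\mathbb E|e_k|^2}{h_k}\le C\Big\{h_k\,\mathbb E\min\Big(|U|^2,\frac{|U|^4}{\Lambda_k^2}\Big)+\kappa d^2a^3+\frac{da^3}{t_k}+\frac{h_k\Lambda_k^2}{N^4}\Big\}. \tag{12}
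$$
For (b), integrate the bounds of Lemma C.1 against $d\varepsilon/\varepsilon$ and use (4) in place of (5). The integral is bounded by the right side of (12) with $\kappa=1$.

It remains to sum. We have
$$
\min(|U|^2,|U|^4/\Lambda_k^2)\le(\kappa a^2u_k)^{p/2-1}|U|^p,\qquad h_k\Lambda_k^2=\frac{t_k}{\kappa a}\le N.
$$
By (3), the sum of (12) is at most
$$
C\big\{A_pM_p(\sqrt\kappa\,a)^{p-2}+\kappa d^2a^2L+da^2(L+\ell)+N^{-2}\big\}.
$$
The first term of (11) is absorbed, because $a^{p/2}\le a^{p-2}$ and $A_p\ge1/2$. Substituting $a\le L/N$ proves both parts. ∎

### D.2 Proof of Theorem 3.2

Use the kernels $K_k$ with $\kappa=1$ in (10), and put
$$
\eta_k(x)=\operatorname{TV}\big(K_k(x),\,N(x+h_kb_{t_k}(x),2\varepsilon h_kI)\big).
$$

**One-step errors.** Lemma C.2 with $p=2$ and Pinsker's inequality give $\int\eta_0\,d\rho_0\le C\sqrt{a(M_2+d)}$. For $k\ge1$, convexity and the total variation between translated Gaussians give $\int\eta_k\,d\rho_{t_k}\le\mathbb E|e_k|/\sqrt{h_k}$. Lemma C.1 and (6) bound this by
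$$
C\sqrt a\,\frac{h_k}{\sqrt{t_k}}\Big\{\sqrt{d+\ell}\,\Big(M_2+\frac d{u_k}\Big)+\frac{\Lambda_k^2}{N^2}\Big\}+C\sqrt{ad}\,\frac a{\sqrt{t_k}}.
$$
Here we used $\mathbb E[|U|\mathbf 1_O]\le M_2/\Lambda_k$ and $\sqrt{h_k}/\Lambda_k=\sqrt a\,h_k/\sqrt{t_k}$. By (2),
$$
\frac{h_k}{u_k\sqrt{t_k}}\le a,\qquad \frac{\sqrt a\,h_k\Lambda_k^2}{\sqrt{t_k}}=\sqrt{t_k/a}\le\sqrt N.
$$
The sums (3) now give
$$
\sum_{k=0}^{N-1}\int\eta_k\,d\rho_{t_k}\le C\sqrt{(d+\ell)L/N}\,(M_2+dL). \tag{13}
$$

**Drift error.** Let $P'$ be the path law that starts from $\rho_0$ and uses $K_k(x,\cdot)$ translated by $h_k(\widehat b_k-b_{t_k})(x)$. Each $K_k(x,\cdot)$ is a mixture of Gaussians with a common variance of at least $\frac32\varepsilon h_k$. Joint convexity and the chain rule give $D_{\rm KL}(P\|P')\le\mathcal E/(3\varepsilon)$. Hence $\operatorname{TV}(P,P')\le\sqrt{\mathcal E/(6\varepsilon)}$.

Let $Q$ be the Euler path law. At state $x$, the kernels of $P'$ and $Q$ are at distance $\eta_k(x)$. Couple them maximally at each step for as long as the paths agree. Along the $P'$ path put $s_k=\sum_{j\le k}\eta_j(x_j)$.

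The probability that the paths first separate in step $k$ while $s_k\le1$ is at most $\mathbb E_{P'}[\eta_k\mathbf 1\{s_k\le1\}]$. Sum over $k$ and add $P'(s_{N-1}>1)$ to obtain
$$
\operatorname{TV}(P',Q)\le2\,\mathbb E_{P'}\min\{1,s_{N-1}\}\le2\operatorname{TV}(P,P')+2\,\mathbb E_Ps_{N-1}.
$$
The last expectation is the left side of (13). The triangle inequality and projection to the final state finish the proof. ∎

## E. Proof of the lower bounds

We prove (a) for $d=1$ and (b) for $d=2$. For larger $d$, append coordinates with $X_0=X_1=0$ and use the exact drift on them. They decouple, and data processing preserves the lower bounds.

Below, $c_*$ and $C$ depend only on $T$ until the final choice of $g$ in Section E.2. We take $N$ large in terms of $T$ and $\lambda$.

### E.1 A family of colliding lines

Put $r=1-a$ and $\Gamma=10+10/\delta$. Let $g\ge\max\{4,L\}$ be a large constant in (a), and let $g=80\sqrt\ell$ in (b). Set
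$$
R=g/a,\qquad m=\tfrac12M(\Gamma R)^{-p}.
$$
Then $N\le R\le N^2$, $R\le CgN$ and $R^{-6}\le m\le1/4$.

Let $\mathcal I=\{i\in\mathbb Z:\delta/10\le r^i\le10\}$, so $|\mathcal I|\le CN$. *Line $i$* is the scalar endpoint pair
$$
X_0=R(r^i+r^{-i}),\qquad X_1=Rr^i .
$$
It stays in $[0,\Gamma R]$ and has $|U|\le\Gamma R$. At time $t_k$ its position is
$$
f_k(i)=R(r^i+r^{k-i})=f_k(k-i).
$$
Let $\mathcal A_k=f_k(\mathcal I)$, and let $\mathcal N_k$ be its closed $g/8$-neighborhood. For $k\ge1$, let $\bar x_k(x)=\mathbb E[X_1\mid X_{t_k}=x]\in[0,10R]$ be computed under the uniform mixture of lines. The noise-free Euler map of that mixture is $\psi_k(x)=rx+a\bar x_k(x)$.

The values $f_k(i)$ increase for $i\ge k/2$, and
$$
f_k(i)-f_k(i-1)=g(r^{k-i}-r^{i-1})\le af_k(i). \tag{14}
$$
Suppose $i\ge k/2$ and $3R\le f_k(i)\le10R$. Then $r^{k-i}\ge2$, so $i>k$ and both neighboring gaps are at least $g$. The numbers $r^i$ and $r^{k-i}$ are at most $10$ and have product at least $\delta$, so $i,k-i\in\mathcal I$. Thus exactly two lines occupy this position.

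**Lemma E.1 (Euler steps land in gaps).** *If $1\le k<N$ and $x\in\mathcal N_k\cap[5R,7R]$, then $\operatorname{dist}(\psi_k(x),\mathcal A_{k+1})\ge g/4$.*

*Proof.* Choose $z=f_k(i)$ with $i>k$ and $|x-z|\le g/8$. Every other $z'\in\mathcal A_k$ has $|z'-z|\ge g$, and therefore
$$
|z'-x|^2-|z-x|^2\ge\tfrac34|z'-z|^2.
$$
Positions in $[3R,9R]$ are $g$-separated, and the remaining ones are at least $R$ from $z$. Since $\sigma_{t_k}\le1$, the lines other than $i$ and $k-i$ have posterior mass at most
$$
2\sum_{j\ge1}e^{-3j^2g^2/8}+|\mathcal I|e^{-3R^2/8}\le\tfrac1{80}.
$$
Lines $i$ and $k-i$ have equal posterior weights, and their targets average to $z/2$. Hence $|\bar x_k(x)-z/2|\le R/8$, which gives $|\psi_k(x)-(1+r)z/2|\le g/4$.

The point $(1+r)z/2$ is the midpoint of the consecutive positions $f_{k+1}(i)$ and $f_{k+1}(i+1)$. By (14), their distance is $g(r^{k-i}-r^i)\ge g$. ∎

**A target interval.** Put $K=2\Gamma\ge40$. Let $n$ be the largest even integer at most $\min\{N/2,1/(4Ka)\}$. Then $n\ge c_*N$, $ng\ge c_*R$ and $Kng\le R/4$. With $\zeta_k=\sqrt{2\varepsilon h_k}\,G_k$, define
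$$
\mathcal S=[6R-ng,\,6R+ng],\qquad \Omega=\Big\{\sum_{k=0}^{N-1}|\zeta_k|\le\frac{ng}{32}\Big\}.
$$
We use three facts.

(i) In dimension at most two, $\sum|\zeta_k|$ is bounded by a maximum of $4^N$ centered Gaussians of variance at most $8$. Thus $\mathbb P(\Omega^c)\le4^Ne^{-(ng/32)^2/16}\le e^{-c_*R^2}$.

(ii) By (14), at least $c_*n$ points of $\mathcal A_N$ lie within $ng/2$ of $6R$. The uniform mixture of lines therefore gives $\mathcal S$ probability at least $c_*$ at time $T$.

(iii) Suppose $\Omega$ occurs, the sampler's first coordinate ends in $\mathcal S$, and its last $n$ drift increments have size at most $Kg$. Then that coordinate lies in $[5R,7R]$ for all $N-n\le k\le N$.

In both constructions the lines have total mass $m$. We shall find a set of target probability $\alpha\ge c_*m$ in which the sampler cannot end on $\Omega$. Binary data processing, fact (i) and $m\ge R^{-6}$ then give
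$$
D_{\rm KL}(\rho_T\|Q_N)\ge\alpha\log\frac{\alpha}{\mathbb P(\Omega^c)}-\alpha\ge c_*mR^2. \tag{15}
$$

### E.2 Proof of part (a)

With probability $m$ choose a uniform line. Otherwise set $X_0=X_1=-R$. Then $M_p\le M$. Take $\widehat b_0=b_0$, and for $k\ge1$ define
$$
h_k\widehat b_k(x)=\begin{cases}\psi_k(x)-x,&x\in\mathcal N_k,\\ -a(R+x),&|x+R|\le R/2,\\ Kg\operatorname{sgn}(x-6R),&\text{otherwise},\end{cases}
$$
with $\operatorname{sgn}0=1$. All these increments have size at most $Kg$.

**The sampler misses $\mathcal S$.** Suppose $\Omega$ occurs and $Y_N\in\mathcal S$. By (iii), the last $n$ steps start in $[5R,7R]$. Group their indices into $n/2$ consecutive pairs $(k,k+1)$.

If $Y_k\in\mathcal N_k$ and $Y_{k+1}\in\mathcal N_{k+1}$, Lemma E.1 forces $|\zeta_k|\ge g/8$. On $\Omega$ this happens for at most $n/4$ pairs. At least $n/4$ of the steps therefore start outside $\mathcal N_k$.

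Before noise is added, each such step increases $|Y_k-6R|$ by $Kg$. Every other step decreases it by at most $7g$. Hence
$$
|Y_N-6R|\ge\frac{Kng}4-7ng-\frac{ng}{32}>ng,
$$
a contradiction. With (ii), this proves (15).

**The drift error is small.** Let $b^\circ$ be the conditional mean of $D_{t_k}$ given $X_{t_k}$ and whether the sample is a line. Conditional Jensen gives $\mathbb E|\widehat b_k-b_{t_k}|^2\le\mathbb E|\widehat b_k-b^\circ|^2$.

On a line sample, $\widehat b_k=b^\circ$ unless $|Z|>g/8$. On a stationary sample they agree unless $|Z|>R/2$. Both are bounded by $C(R+|Z|)$. By Cauchy–Schwarz,
$$
\mathcal E\le CmR^2e^{-g^2/256}+CR^2e^{-R^2/16}.
$$
Choose $g$ large in terms of $T$ and $\lambda$. For large $N$, $\lambda\mathcal E$ is then at most half the right side of (15). Since $mR^2\ge c_*MR^{2-p}$ and $R\le CgN$, part (a) follows. ∎

### E.3 Proof of part (b)

Call the second coordinate the *height*. Put $H=R^3$ and $\mu=R^{-20}$, and let $\Theta$ be uniform on $[0,\Gamma R]$. The coupling has three kinds of components.

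- **Lines.** With probability $m$, take a uniform line at height zero.
- **Sheets.** For each $1\le j<N$, with probability $\mu$, take $X_0=(\Theta,-H)$ and $U=(0,H/t_j)$. Sheet $j$ has height zero at time $t_j$.
- **Reservoir.** With the remaining probability, which is at least $1/2$, take $X_0=X_1=(\Theta,-H)$.

Sheet speeds are at most $H/a\le R^4$, so $M_p\le M/2+N\mu R^{16}\le M$. The target height of every sheet lies in $[\delta H,R^4]$.

Write $Y_k=(y_k,v_k)$. The exact-drift sampler is
$$
Y_{k+1}=rY_k+a\,\mathbb E[X_1\mid X_{t_k}=Y_k]+\zeta_k.
$$
Assume $\Omega$ occurs. We show that $Y_N\notin\mathcal S\times[-R,R]$, a set whose target probability is at least $c_*m$ by (ii).

All horizontal endpoint coordinates lie in $[0,\Gamma R]$, and $\sum|\zeta_k|\le R$. By convexity, $y_k\in[-R,(\Gamma+1)R]$. Thus horizontal drift increments are at most $Kg$, and squared horizontal distances from $y_k$ to component centers are at most $CR^2$. There are two possible starting heights.

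**Start at height $-H$.** At $k=0$ the sheets have posterior mass at most $2N\mu$. For $k\ge1$, every center outside the reservoir has height at least $-H+aH\ge-H+R^2$. If $|v_k+H|\le2R$, these components have posterior mass at most
$$
2\exp\big\{-\tfrac12[(R^2-2R)^2-CR^2]\big\}\le e^{-R^3}.
$$
In either case, the posterior mean of the target height is within $1$ of $-H$. Induction gives $|v_k+H|\le1+\sum_{j<k}|\zeta_j|\le2R$ for all $k$. Hence $v_N<-R$.

**Start at height zero.** Let $\omega_k$ be the posterior mass of all sheets at $Y_k$. At $k=0$ only lines have posterior mass. If $k\ge1$ and $v_k\ge-2R$, then $(v_k+H)^2-v_k^2\ge H^2/2$. Comparison with the lines bounds the reservoir's posterior mass by
$$
m^{-1}\exp\big\{-\tfrac12[H^2/2-CR^2]\big\}\le e^{-R^3}.
$$
It follows that
$$
v_{k+1}\ge rv_k+a(\delta H\omega_k-1)-|\zeta_k| .
$$
By induction $v_k\ge-1-\sum_{j<k}|\zeta_j|\ge-2R$, so this inequality holds at every step. Iterating it, with $r^N=\delta$ and $aH\ge R^2$, gives
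$$
v_N\ge\delta^2R^2\max_{k<N}\omega_k-2R .
$$

Suppose now that $Y_N\in\mathcal S\times[-R,R]$. Then $\omega_k\le C/R$ for all $k<N$, so the lines have posterior mass at least $1-C/R$. All lines have the same height, so their relative weights depend only on $y_k$. Consequently
$$
|y_{k+1}-\psi_k(y_k)|\le Ca+|\zeta_k|\qquad(1\le k<N). \tag{16}
$$

By (iii), $y_k\in[5R,7R]$ for $N-n\le k<N$. We claim that $y_k\in\mathcal N_k$ for these $k$. Sheet $k$ has the same height as the lines at time $t_k$, and its horizontal density at $y_k$ is at least $1/(2\Gamma R)$. If $y_k\notin\mathcal N_k$, then $\sigma_{t_k}\le1\le g/8$ bounds the horizontal density of each line by
$$
\sigma_{t_k}^{-1}e^{-g^2/(128\sigma_{t_k}^2)}\le e^{-g^2/128}=N^{-50}\le R^{-25}.
$$
The posterior odds of sheet $k$ against the lines would then be at least $\mu R^{25}/(2\Gamma R)=R^4/(2\Gamma)$. This contradicts the lower bound on the lines' posterior mass, and proves the claim.

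Lemma E.1 and (16) now force $|\zeta_k|\ge g/8-Ca\ge g/10$ for $N-n\le k\le N-2$. These terms sum to more than $ng/32$, which contradicts $\Omega$.

Thus (15) holds. Since $mR^2\ge c_*MR^{2-p}$ and $R\le CN\sqrt{\log N}$, part (b) follows. ∎
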